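# Sharp Limits of Noise Injection in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbing all layers of a wide network makes the variance of its output explode, which led Orvieto et al. (2023) to perturb one layer at a time. We determine what other choices of noise can achieve in linear networks. For noise that is independent across layers, with an arbitrary distribution inside each layer, we prove two lower bounds. First, the variance must grow linearly with the width, or else the regularization vanishes. Second, a network with threshold $\lambda$ shrinks every singular value that it keeps by at least $\lambda/\sqrt e$. Both bounds are sharp for the exploding isotropic scheme, whose infinite-width estimator we obtain in closed form. In matrix denoising, the best worst-case loss is $6$ for layer-wise noise and $2+4/e$ for independent noise. Noise that is dependent across layers can approach the optimal shrinkage constant $2$.

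## 1 Introduction

Adding noise to the weights before each gradient evaluation replaces the training loss by its average over the noise. Orvieto et al. (2023) identified the regularizer hidden in this average for several models. For a linear network with one hidden layer it is a nuclear norm, so the network soft-thresholds the singular values of the least-squares fit. They also found that perturbing all layers at once creates a variance term that diverges with the width. Their remedy is to perturb a single random layer at each step.

Soft thresholding has a familiar defect: to discard the singular values below $\lambda$, it subtracts $\lambda$ from all the others. Non-convex penalties are designed to avoid this bias (Fan and Li, 2001). One may hope that more depth, or a better noise distribution, removes both the bias and the explosion. We study three questions:

1. Can the variance explosion be prevented by reshaping the noise inside each layer?
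2. Can noise injection discard small singular values without biasing the large ones?
3. How accurate can the resulting estimator be?

Our answers concern global minimizers of the exact averaged loss, with no expansion in the noise level.

1. In Section 2.2 we show that, at a given variance, no independent noise raises the optimal loss more than isotropic noise does. Hence every independent noise either explodes or stops regularizing.
2. In Section 2.3 we show that, with $K$ hidden layers, the bias is at least $(1-1/K)^{(K-1)/2}>e^{-1/2}$ times the threshold. This holds for all widths and all independent noises. In Section 3 we show that the exploding scheme reaches this constant at infinite width.
3. In Section 4 we deduce exact worst-case constants for matrix denoising. With two or more hidden layers, the exploding scheme is strictly more accurate than the layer-wise one. We also construct a dependent noise that breaks our lower bound.

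### 1.1 Related work

**Flatness in linear networks.** The layer-wise penalty is the trace of the Hessian. Ding et al. (2022) computed the regularizer that it induces at depth two. For isotropic measurements and depth $M$, Gatmiry et al. (2023) showed that it induces the nuclear norm to the power $2-2/M$. These results capture the term of order $\sigma^2$ in the noise level. The gain that we find comes from the higher-order terms.

**Dropout and weight decay.** Mianjy and Arora (2019) derived the dropout regularizer of deep linear networks. Weight decay induces a Schatten quasi-norm (see Dai et al., 2021). Its collapse to the zero predictor was studied by Ziyin et al. (2022), Kamber and Parhi (2026) and Chakravarty et al. (2026). These works analyze a given regularizer. We know of no earlier lower bound on the bias that holds over all noise distributions.

**Relay channels and shrinkage.** Our first step whitens each layer and applies majorization. This device comes from the design of multi-hop relays (Rong and Hua, 2009; Xing et al., 2013), and we reprove the version that we need. The denoising framework and its benchmark constants are those of Gavish and Donoho (2017).

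## 2 Linear networks with finite widths

### 2.1 Perturbations, variance and threshold

We consider $M=K+1\ge2$ layers $w=(W_1,\dots,W_M)$ with $W_k\in\mathbb R^{d_k\times d_{k-1}}$, nonzero inputs $X\in\mathbb R^{d_0\times n}$, and labels $Y\in\mathbb R^{d_M\times n}$. The predictions are $\Phi(w)=W_M\cdots W_1X$. Given centered random matrices $\varepsilon=(E_1,\dots,E_M)$ whose law depends on neither $w$ nor $Y$, noise injection minimizes
$$R(w)=\mathbb E\,\|Y-\Phi(w+\varepsilon)\|_F^2. \tag{1}$$
Projecting the rows of $Y$ on the row space of $X$ changes $R$ by a constant, so we assume that this has been done. We write $Y=\sum_{i=1}^r y_iu_iv_i^\top$ for a singular value decomposition (SVD), with $y_1\ge\dots\ge y_r>0$.

We call the noise *independent* if $E_1,\dots,E_M$ are independent and have finite second moments. Inside a layer, it may be correlated, non-Gaussian or degenerate. We call it *isotropic* if, in addition, the entries of each $E_k$ are uncorrelated with a common variance $\sigma_k^2>0$.

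For independent noise, the smallest variance that the perturbed output can have is
$$V=\mathbb E\,\|E_M\cdots E_1X\|_F^2. \tag{2}$$
In the isotropic case $V=\|X\|_F^2\prod_{k=1}^M\sigma_k^2d_k$. This is the exploding term of Orvieto et al. (2023).

The network always acts by shrinking singular values, even if the noise has no symmetry. All proofs for this section are in Appendix A.

**Proposition 1.** *Assume that the noise is independent. Then every global minimizer of $R$ satisfies, for some SVD of $Y$,*
$$\Phi(w)=\sum_{i=1}^r s_iu_iv_i^\top,\qquad 0\le s_i\le y_i. \tag{3}$$
*Moreover, there is a threshold $\lambda\in[0,\infty)$, not depending on $Y$, such that (a) $w=0$ is a global minimizer if $y_1\le\lambda$, (b) no global minimizer predicts zero if $y_1>\lambda$, and (c) $s_i=0$ whenever $y_i<\lambda$.*

### 2.2 Exploding variance cannot be avoided

For $z\in\mathbb R_+^{K\times r}$, define
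$$\Psi_V(z)=\sum_{i=1}^r y_i^2\Big(1-\prod_{k=1}^K\frac{z_{ki}}{1+z_{ki}}\Big)+V\prod_{k=1}^K\Big(1+\frac1{d_k}\sum_{i=1}^r z_{ki}\Big). \tag{4}$$
Here $z_{ki}$ is the signal-to-noise ratio of the $i$-th singular direction in the $k$-th hidden layer.

**Theorem 1.** *Assume that $m=\min(d_1,\dots,d_K)\ge r$.*

*(a) For isotropic noise, $\min R=\min\Psi_V$. Every global minimizer of $R$ has $s_i=y_i\prod_k z_{ki}/(1+z_{ki})$ for a minimizer $z$ of $\Psi_V$.*

*(b) For every independent noise, $\inf R\le\inf\Psi_V$, and every global minimizer satisfies*
$$\|Y-\Phi(w)\|_F^2\le 3K\|Y\|_*\max\Big\{\sqrt{V/m},\ K\|Y\|_*/m\Big\}.$$

Thus, for fixed depth and data, any independent noise with $V=o(m)$ returns the unregularized fit as $m\to\infty$. Some dependence between layers, such as that of the layer-wise scheme, is necessary to regularize with bounded variance.

### 2.3 Thresholding forces shrinkage

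Let $\rho_K=(1-1/K)^{(K-1)/2}$, with $\rho_1=1$. This sequence decreases to $e^{-1/2}$. The following is our main lower bound.

**Theorem 2.** *Assume that the noise is independent. For all widths and all data, every global minimizer of $R$ satisfies*
$$y_i-s_i\ \ge\ \rho_K\,\lambda\qquad\text{whenever } s_i>0.$$

The proof turns a small bias into a small threshold. If a singular value is barely shrunk, optimality forces each layer to carry it at little cost. Weakening this signal by suitable factors then produces a network that beats zero on much smaller labels.

Note that (a) with three or more layers, weight decay has a positive threshold and a bias that vanishes for large singular values, so no independent noise can reproduce it, and (b) Proposition 1 and Theorem 2 remain valid if dropout or additive noise is also applied to the hidden units (see the end of Appendix A.4).

## 3 Linear networks with infinite widths

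We now show that both lower bounds are sharp. The proof is in Appendix B.

**Theorem 3.** *Assume that (a) the noise is isotropic, (b) $K$ and $Y$ are fixed and $d_1=\dots=d_K=m\to\infty$, and (c) $K\sqrt{V/m}\to b\in(0,\infty)$. Then $\lambda\to b/\rho_K$, and $s_i\to\eta(y_i)$ for each $y_i\ne b/\rho_K$. Here $\eta(y)=0$ for $y<b/\rho_K$. For larger $y$, it is given parametrically by*
$$y=\frac bK\,\frac{(1+z)^{(K+1)/2}}{z^{(K-1)/2}},\qquad \eta(y)=\frac bK\,\frac{z^{(K+1)/2}}{(1+z)^{(K-1)/2}},\qquad z>K-1. \tag{5}$$
*In particular, $y-\eta(y)\to b$ as $y\to\infty$.*

Hence a variance of order $m$ suffices to regularize, and the constant $\rho_K$ cannot be increased.

**The explicit regularizer.** The value $\eta(y)$ minimizes $(y-s)^2+\omega(s)$, where
$$\omega(s)=\inf_{z>0}\Big\{s^2\big[(1+1/z)^K-1\big]+b^2z/K\Big\}.$$
For $K=1$ this is $2bs$, the nuclear norm penalty of Orvieto et al. (2023). For $K\ge2$ it is of order $s^{2/M}$ near zero and equivalent to $2bs$ at infinity. The estimator then jumps at its threshold.

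**The critical noise level.** If every layer has the same variance $\sigma^2$, then
$$K\sqrt{V/m}=K\sqrt{d_M}\,\|X\|_F\,\sigma^Mm^{(M-2)/2}.$$
The critical scale is therefore $\sigma^2\asymp m^{-1+2/M}$. Far below it the regularization vanishes, by Theorem 1. Far above it the network predicts zero, by Eq. (12) below. At this scale the variance still diverges, but the divergent part of the objective is the constant $V$, which does not affect the minimizers.

## 4 Matrix denoising

Take $X=I_n$, $d_M=n$ and $Y=xuv^\top+\Xi/\sqrt n$. Here $x\ge0$, the vectors $u,v$ have unit norm, and $\Xi$ has independent standard Gaussian entries.

A *scheme* specifies a depth, widths and a noise law for each $n$, and returns the prediction $\hat\Phi$ of a global minimizer of Eq. (1). Its *worst-case loss* is the infimum of all $c$ such that, for every fixed $x$ and all sequences $u,v$,
$$\mathbb P\big(\|\hat\Phi-xuv^\top\|_F^2>c\big)\to0\qquad\text{as } n\to\infty.$$
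We call a scheme *conservative* if $\mathbb P(\hat\Phi=0)\to1$ when $x=0$. This is a weak form of the condition used by Gavish and Donoho (2017). They show that the best worst-case loss is $6$ for soft thresholding, $3$ for hard thresholding, and $2$ among all shrinkage rules.

### 4.1 Independent and layer-wise perturbations

**Theorem 4.** *(a) Every conservative scheme with independent noise and at most $K$ hidden layers has worst-case loss at least*
$$2+4\,(1-1/K)^{K-1}.$$
*If the depth is unrestricted, and may grow with $n$, the lower bound is $2+4/e$.*

*(b) The bound for $K$ hidden layers is attained by the conservative scheme with all widths equal to $n$ and isotropic Gaussian noise of variance $\sigma^2$, where $K(\sigma^2n)^{M/2}=\rho_K(2+n^{-1/4})$.*

*(c) The layer-wise scheme of Orvieto et al. (2023), with widths at least $n$, has worst-case loss at least $6$ for every depth and noise level.*

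For $K=1,2,3$ the constants are $6$, $4$ and $34/9$, and they decrease to $2+4/e\approx3.47$. Depth therefore helps when all layers are perturbed together, but never enough to match hard thresholding. Part (c) follows quickly from Gatmiry et al. (2023), and is tight at depth two.

### 4.2 Dependent perturbations

Independence across layers is the obstacle to further progress.

**Theorem 5.** *For every $\delta>0$, there is a conservative scheme of fixed depth, with centered and finitely supported noise, whose worst-case loss is at most $2+\delta$.*

The construction uses rare, large perturbations that hit every layer outside a chosen block of consecutive layers. It is an existence result and not a practical proposal. Theorems 4 and 5 are proved in Appendix C.

## 5 Conclusion

In linear networks, independent weight noise needs a variance proportional to the width in order to regularize. Its bias is at least $e^{-1/2}$ times its threshold. Isotropic noise is optimal in both respects. The layer-wise scheme removes the explosion but loses the statistical benefit of depth.

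Three questions remain: (a) how many stochastic gradient steps are needed to reach the minimizers studied here, (b) whether a dependent noise with light tails can go below $2+4/e$, and (c) which constants hold for sparse, convolutional or non-linear layers.

## A Proofs for Section 2 (finite widths)

Inverses are pseudo-inverses. Lists of eigenvalues, and of singular values $s_i(\cdot)$, are nonincreasing and padded with zeros. We use two classical inequalities.

- **Fan** (Borwein and Lewis, 2006, Theorem 1.2.1). For positive semidefinite $S,T$, we have $\langle S,T\rangle\le\sum_is_i(S)s_i(T)$. Equality holds if and only if one orthonormal basis diagonalizes both matrices with nonincreasing diagonals.
- **Horn** (Horn and Johnson, 1991, Section 3.3). For every $j$, $\prod_{i\le j}s_i(ST)\le\prod_{i\le j}s_i(S)s_i(T)$.

### A.1 Reduction to second moments

Let $H_k=(W_k+E_k)\cdots(W_1+E_1)X$ and $C_k=\mathbb E[H_kH_k^\top]$. Put $A_k=W_kC_{k-1}W_k^\top$. By independence,
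$$C_0=XX^\top,\qquad C_k=A_k+N_k,\qquad N_k=\mathbb E[E_kC_{k-1}E_k^\top]. \tag{6}$$
We use this recursion to define $C_1,\dots,C_K$ and $N_1,\dots,N_M$ for *any* tuple $A=(A_1,\dots,A_K)$ of positive semidefinite matrices. Each $N_k$ is then an affine function of $A$, nondecreasing in the semidefinite order. In particular, there are matrices $U_k\succeq0$ such that
$$\operatorname{tr}N_M=V+c(A),\qquad c(A)=\sum_{k=1}^K\langle U_k,A_k\rangle.$$

Let $\pi_{ki}\in[0,1]$ be the eigenvalues of $C_k^{-1/2}A_kC_k^{-1/2}$, and define
$$q_i(A)=\prod_{k=1}^K\pi_{ki},\qquad J(A)=\sum_iy_i^2q_i(A)-c(A).$$
With the convention $0/0=0$, the Courant–Fischer theorem gives
$$\pi_{ki}=\max_{\dim S=i}\ \min_{0\ne v\in S}\ \frac{v^\top A_kv}{v^\top(A_k+N_k)v}. \tag{7}$$

Choose an orthonormal basis $(e_{ki})_i$ of the range of $C_k$ made of corresponding eigenvectors, and set $f_{ki}=C_k^{1/2}e_{ki}$. These vectors are linearly independent, and
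$$A_k=\sum_iA_{ki},\qquad A_{ki}=\pi_{ki}f_{ki}f_{ki}^\top,\qquad N_k=\sum_i(1-\pi_{ki})f_{ki}f_{ki}^\top.$$
Set $A_{ki}=0$ for larger $i$, and let $\kappa_{ki}=\langle U_k,A_{ki}\rangle\ge0$.

**Weakening the signal.** Given $\alpha_{ki}\in[0,1]$, let $A'_k=\sum_i\alpha_{ki}A_{ki}$. For the pair $(A'_k,N_k(A))$, the values in Eq. (7) are the numbers
$$\tilde\pi_{ki}=\frac{\alpha_{ki}\pi_{ki}}{\alpha_{ki}\pi_{ki}+1-\pi_{ki}},$$
sorted in decreasing order. Since $N_k(A')\preceq N_k(A)$, the values $\pi_{ki}(A')$ are at least as large as this sorted list. The rearrangement inequality then gives
$$J(A')\ge\sum_iy_i^2\prod_k\tilde\pi_{ki}-\sum_{k,i}\alpha_{ki}\kappa_{ki}. \tag{8}$$

**Lemma 1.** *We have $\inf R=\|Y\|_F^2+V-\sup J$, and the infimum is attained if the supremum is. If $w$ minimizes $R$, then its tuple $A$ maximizes $J$, and Eq. (3) holds with $s_i=y_iq_i(A)$.*

*Proof.* Let $Q_1=C_1^{-1/2}W_1X$, and $Q_k=C_k^{-1/2}W_kC_{k-1}^{1/2}$ for $2\le k\le K$. Then $s_i(Q_k)^2=\pi_{ki}$. Put $Q=Q_K\cdots Q_1$ and $B=W_MC_K^{1/2}$. The range of $A_k$ lies in that of $C_k$, so $\Phi(w)=BQ$. Also $\mathbb E\,\Phi(w+\varepsilon)=\Phi(w)$. Therefore
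$$\begin{aligned}R(w)&=\|Y\|_F^2-2\langle Y,BQ\rangle+\|B\|_F^2+V+c(A)\\&=\|Y\|_F^2+\|B-YQ^\top\|_F^2-\|YQ^\top\|_F^2+V+c(A).\end{aligned} \tag{9}$$

Set $a_i=y_i^2s_i(Q)^2$ and $a_i'=y_i^2q_i$. Fan's inequality gives $\|YQ^\top\|_F^2\le\sum_ia_i$. On the support of $a$, Horn's inequality says that the partial sums of $\log(a'_i/a_i)$ are nonnegative. Since $a$ is nonincreasing, summation by parts gives $\sum_ia_i\log(a'_i/a_i)\ge0$. Moreover $a'_i-a_i\ge a_i\log(a'_i/a_i)$, strictly unless $a_i'=a_i$. Hence $\sum_ia_i\le\sum_ia'_i$, with equality only if $a=a'$. This proves
$$R(w)\ge\|Y\|_F^2+V-J(A).$$

Conversely, take any tuple $A$, and let $l$ be the number of indices with $y_iq_i>0$. By Eq. (8), deleting all $A_{ki}$ with $i>l$ does not decrease $J$. So we may assume that every $A_k$ has rank $l$. With $e_{0i}=v_i$, define $Q_k=\sum_{i\le l}\sqrt{\pi_{ki}}\,e_{ki}e_{k-1,i}^\top$ and
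$$W_1=C_1^{1/2}Q_1X^{-1},\qquad W_k=C_k^{1/2}Q_kC_{k-1}^{-1/2},\qquad W_M=YQ^\top C_K^{-1/2}.$$
By induction on $k$, these weights have tuple $A$. By Eq. (9), they satisfy $R(w)=\|Y\|_F^2+V-J(A)$.

At a minimizer of $R$, all the inequalities above must therefore be equalities. Thus $\Phi(w)=YQ^\top Q$ and $s_i(Q)^2=q_i$ for $i\le r$. The equality case of Fan's inequality now gives Eq. (3). ∎

Since $Q$ is a contraction, the first line of Eq. (9) also shows that $R(w)\ge\|Y-\Phi(w)\|_F^2+V$.

### A.2 Proof of Proposition 1

Lemma 1 gives Eq. (3). Define
$$\lambda^2=\inf\{c(A)/q_1(A):\ q_1(A)>0\}.$$
Fix $A$ and $i$, and weaken the signal with $\alpha_{kj}=0$ for all $j\ne i$. The resulting tuple has $q_1(A')\ge\prod_k\tilde\pi_{ki}$, so
$$\lambda^2\prod_k\tilde\pi_{ki}\le\sum_k\alpha_{ki}\kappa_{ki}. \tag{10}$$
Taking $\alpha_{ki}=1$ gives $\lambda^2q_i\le\sum_k\kappa_{ki}$. Hence $J(A)\le\sum_i(y_i^2-\lambda^2)q_i$. Since $R(0)=\|Y\|_F^2+V$, this proves (a).

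If $y_1>\lambda$, then $\sup J>0$. Any $w$ with $\Phi(w)=0$ has $R(w)\ge\|Y\|_F^2+V$, which proves (b).

Finally, let $A$ maximize $J$, with $s_i>0$. Deleting $A_{1i},\dots,A_{Ki}$ cannot increase $J$, so Eq. (8) gives $\sum_k\kappa_{ki}\le y_i^2q_i$. Thus $y_i\ge\lambda$, which proves (c). ∎

### A.3 Proof of Theorem 1

By the rearrangement inequality, sorting each row of $z$ in decreasing order does not increase $\Psi_V$. So it suffices to consider sorted arrays.

(a) Here $N_k=\nu_kI$ with $\nu_k=\sigma_k^2\operatorname{tr}C_{k-1}>0$. Let $z_{ki}$ be the eigenvalues of $A_k/\nu_k$. Every sorted array arises in this way, and
$$\pi_{ki}=\frac{z_{ki}}{1+z_{ki}},\qquad \operatorname{tr}C_k=\sigma_k^2d_k\Big(1+\frac1{d_k}\sum_iz_{ki}\Big)\operatorname{tr}C_{k-1}.$$
Entries with $i>r$ only add to $c(A)$. When they vanish, $\|Y\|_F^2+V-J(A)=\Psi_V(z)$. The function $\Psi_V$ is coercive, so Lemma 1 concludes.

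(b) Fix a sorted $z$ and $\delta>0$, and put $\zeta_k=\sum_iz_{ki}/d_k$. With independent uniformly distributed orthogonal matrices $O_k$, define successively
$$A_k=(N_k+\delta I)^{1/2}\,O_k\operatorname{diag}(z_{k1},\dots,z_{kr},0,\dots,0)\,O_k^\top\,(N_k+\delta I)^{1/2}.$$
By Eq. (7), $\pi_{ki}\ge z_{ki}/(1+z_{ki})$. Moreover,
$$\mathbb E[C_k\mid O_1,\dots,O_{k-1}]=(1+\zeta_k)N_k+\delta\zeta_kI.$$
Since $N_{k+1}$ is linear in $C_k$, we get $\mathbb E\operatorname{tr}N_M=V\prod_k(1+\zeta_k)+O(\delta)$. Some realization does at least as well as this average. Letting $\delta\to0$ gives $\inf R\le\Psi_V(z)$.

For the last claim we may assume $Y\neq0$. Let $\mu$ be the maximum in the statement, and take $z_{ki}=y_i/\mu$. The first sum in Eq. (4) is at most $K\mu\|Y\|_*$. With $t=K\|Y\|_*/(\mu m)\le1$, the second term is at most $Ve^t\le V+2Vt\le V+2K\mu\|Y\|_*$. Hence a minimizer has $\|Y-\Phi(w)\|_F^2\le R(w)-V\le3K\mu\|Y\|_*$. ∎

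### A.4 Proof of Theorem 2

**Lemma 2.** *For $p\in[0,1]^K$, let $g(p)=\sum_kp_k\prod_{j\ne k}\sqrt{1-p_j}$. Then (a) $g(p)\le1-\prod_k(1-p_k)$, and (b) $g(p)\ge\rho_K$ if $\sum_kp_k=1$.*

*Proof.* (a) By continuity, we may write $1-p_k=e^{-2\theta_k}$. With $\Theta=\sum_k\theta_k$, the superadditivity of $\sinh$ on $\mathbb R_+$ gives
$$g(p)=2e^{-\Theta}\sum_k\sinh\theta_k\le2e^{-\Theta}\sinh\Theta=1-e^{-2\Theta}.$$

(b) If some $p_k=1$, then $g(p)=1$. Otherwise, the concavity of $\log$ and then the convexity of $t\log t$ give
$$\log g(p)\ge\frac12\sum_kp_k\sum_{j\ne k}\log(1-p_j)=\frac12\sum_j(1-p_j)\log(1-p_j)\ge\frac{K-1}2\log\Big(1-\frac1K\Big).\qquad∎$$

Let $A$ maximize $J$, fix $i$ with $s_i>0$, and drop the index $i$. Put $p_k=1-\pi_k\in[0,1)$. Then $q=\prod_k(1-p_k)$ and $y-s=y(1-q)$.

**Case 1: $\sum_kp_k\ge1$.** Let $p'=p/\sum_kp_k$. By Lemma 2,
$$1-q\ge1-\prod_k(1-p'_k)\ge g(p')\ge\rho_K.$$
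Since $y\ge\lambda$ by Proposition 1(c), the claim follows.

**Case 2: $\sum_kp_k<1$.** Apply Eq. (8) with a single coefficient $\alpha_k=\alpha\in(0,1)$ and all the others equal to one. Optimality of $A$ gives
$$0\ge(1-\alpha)\Big(\kappa_k-\frac{y^2q\,p_k}{\alpha\pi_k+p_k}\Big).$$
Letting $\alpha\to1$, we obtain
$$\kappa_k\le y^2q\,p_k. \tag{11}$$
If $p=0$, then Eq. (10) gives $\lambda=0$ and there is nothing to prove. Otherwise, for $t\ge1$, define $p_k(t)\in[p_k,1)$ by
$$\frac{p_k(t)}{\sqrt{1-p_k(t)}}=t\,\frac{p_k}{\sqrt{1-p_k}}.$$
Write $S(t)=\sum_kp_k(t)$ and $q(t)=\prod_k(1-p_k(t))$. Choose
$$\alpha_k=\frac{p_k}{1-p_k}\cdot\frac{1-p_k(t)}{p_k(t)}\in(0,1],$$
with $\alpha_k=1$ if $p_k=0$. Then $\tilde\pi_k=1-p_k(t)$ and $\alpha_kp_k=p_k(t)/t^2$. Equations (10) and (11) yield
$$\lambda^2q(t)\le y^2q\,S(t)/t^2.$$
By construction, $g(p(t))=t\sqrt{q(t)/q}\;g(p)$. Therefore
$$\lambda\,g(p(t))\le y\sqrt{S(t)}\,g(p).$$
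If at least two of the $p_k$ are nonzero, choose $t$ with $S(t)=1$. If only one is, let $t\to\infty$, so that $S(t)\to1$ and $g(p(t))\to1$. In both cases Lemma 2 gives $\rho_K\lambda\le y\,g(p)\le y(1-q)$. ∎

**Dropout and activation noise.** Appendices A.1, A.2 and A.4 use only two properties of the noise. The perturbed output has mean $\Phi(w)$, and each $N_k=C_k-A_k$ is a positive semidefinite, affine and nondecreasing function of $A_1,\dots,A_{\min(k,K)}$. Both persist if the hidden units also receive independent centered additive noise or independent mean-one dropout masks.

## B Proofs for Section 3 (infinite widths)

By Appendices A.2 and A.3,
$$\lambda^2=\inf_{z\in(0,\infty)^K}V\Big[\prod_k\Big(1+\frac{z_k}m\Big)-1\Big]\prod_k\Big(1+\frac1{z_k}\Big).$$
The bracket is at least $\sum_kz_k/m$, and is equivalent to it for fixed $z$. Since $\log(1+1/z)$ is convex,
$$\inf_z\Big(\sum_kz_k\Big)\prod_k\Big(1+\frac1{z_k}\Big)=K\inf_{z>0}z\Big(1+\frac1z\Big)^K=\frac{K^2}{\rho_K^2}.$$
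Hence $\lambda\to b/\rho_K$, and for every $m$,
$$\lambda\ge K\sqrt{V/m}\,/\rho_K. \tag{12}$$

Comparison with $z=0$ shows that minimizers of $\Psi_V$ satisfy $(V/m)\sum_{k,i}z_{ki}\le\|Y\|_F^2$, so they stay bounded. Let $\beta=b/K$. Locally uniformly in $z$ and in the $y_i$,
$$\Psi_V(z)-V\ \to\ \sum_i\Big[y_i^2-y_i^2\prod_k\frac{z_{ki}}{1+z_{ki}}+\beta^2\sum_kz_{ki}\Big].$$
Limit points of minimizers thus minimize this separable function.

Fix $i$ and write $y=y_i$. By strict concavity of $\log(z/(1+z))$, a minimizer has $z_{1i}=\dots=z_{Ki}=z$, where $z\ge0$ maximizes
$$y^2\Big(\frac z{1+z}\Big)^K-K\beta^2z.$$
A positive critical point satisfies $y^2=\beta^2(1+z)^{K+1}/z^{K-1}$. Its value is $\beta^2z(z+1-K)$, which has the sign of $z-(K-1)$. On $z>K-1$, the corresponding $y$ increases from $b/\rho_K$ to infinity. So the unique maximizer is $0$ if $y<b/\rho_K$, and it is the critical point with $z>K-1$ if $y>b/\rho_K$. Substituting in $\eta=y(z/(1+z))^K$ gives Eq. (5).

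With $e^{-2\theta}=z/(1+z)$, Eq. (5) reads
$$y=\chi e^{K\theta},\qquad\eta=\chi e^{-K\theta},\qquad\chi=\frac b{2K\sinh\theta}. \tag{13}$$
Thus $y-\eta=b\sinh(K\theta)/(K\sinh\theta)$. This is at least $b$, and tends to $b$ as $y\to\infty$. ∎

## C Proofs for Section 4 (matrix denoising)

Limits in this appendix are in probability. We use the following facts (Benaych-Georges and Nadakuditi, 2012; Gavish and Donoho, 2017, Lemmas 1–3).

- For each fixed $i\ge2$, $y_i\to2$. If $x\le1$, then also $y_1\to2$.
- If $x>1$, then $y_1\to x+1/x$, and both $\langle u,u_1\rangle^2$ and $\langle v,v_1\rangle^2$ tend to $1-x^{-2}$.

Let $\xi=\|\Xi\|_{\rm op}/\sqrt n$. Weyl's inequality gives $y_2\le\xi$, and Gaussian concentration gives $\mathbb P(\xi<2+n^{-1/4})\to1$. Put $a_i=\langle u,u_i\rangle\langle v,v_i\rangle$. Since $y_1\le xa_1+\xi$, we have $a_1>0$ whenever $y_1>\xi$.

The loss of an estimator of the form (3) is $x^2+\sum_i(s_i^2-2xs_ia_i)$. For $x>1$, it therefore equals
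$$2-x^{-2}+(s_1-x+1/x)^2+\Delta+o(1),\qquad\Delta=\sum_{i\ge2}(s_i^2-2xs_ia_i). \tag{14}$$
Moreover,
$$\Delta\ge-x^2\sum_{i\ge2}a_i^2\ge-x^2\big(1-\langle u,u_1\rangle^2\big)\big(1-\langle v,v_1\rangle^2\big)\to-x^{-2}.$$
Note also that $x-1/x=\sqrt{y^2-4}$ when $y=x+1/x$.

### C.1 Proof of Theorem 4

(a) Let $\rho=\rho_K$, or $\rho=e^{-1/2}$ if the depth is unrestricted. By Proposition 1(b), the thresholds of a conservative scheme satisfy $\liminf\lambda_n\ge2$. For $x>1/\rho$, Theorem 2 then gives $s_1\le x+1/x-2\rho+o(1)$. By Eq. (14), the loss is at least
$$2-2x^{-2}+4(\rho-1/x)^2-o(1).$$
Letting $x\to\infty$ gives the bound $2+4\rho^2$.

(b) Here $K\sqrt{V/n}\to b=2\rho_K\in(1,2]$, and Eq. (12) gives $\lambda_n\ge2+n^{-1/4}$. So $\xi<\lambda_n$ with probability tending to one. By Proposition 1(c), the scheme is conservative, and $s_i=0$ for all $i\ge2$ on this event.

Suppose that $x\le1$. If $s_1=0$, the loss is at most $1$. If $s_1>0$, then $y_1>\xi$, so $a_1>0$. Theorem 2 also gives $s_1\le2-b+o(1)$. The loss is then at most $x^2+s_1^2\le2+o(1)$.

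Suppose that $x>1$, and let $y=x+1/x$. The optimal array $z$ vanishes outside its first column, which therefore minimizes Eq. (4) with $r=1$. Appendix B gives $s_1\to\eta(y)$. By Eq. (14), it remains to prove
$$\big|\eta(y)-\sqrt{y^2-4}\big|\le b.$$
One side follows from $\eta\le y-b\le\sqrt{y^2-4}+2-b$ and $b>1$.

The other side amounts to $y^2-(\eta+b)^2\le4$, which is immediate for $K=1$. For $K\ge2$, use Eq. (13) with $\Theta=K\theta$. We have $\Theta\le\frac K2\log\frac K{K-1}\le\log2$ and $2\chi\Theta\le b$. Hence
$$0\le y-\eta-b\le2\chi(\sinh\Theta-\Theta)\le\chi\Theta^2,\qquad y+\eta+b\le2y\le4\chi.$$
Multiplying gives $y^2-(\eta+b)^2\le4\chi^2\Theta^2\le b^2\le4$.

(c) The layer-wise objective is (Orvieto et al., 2023, Section 4)
$$\|Y-\Phi(w)\|_F^2+\sigma^2\sum_{k=1}^M\|W_M\cdots W_{k+1}\|_F^2\,\|W_{k-1}\cdots W_1\|_F^2.$$
For widths at least $n$, Gatmiry et al. (2023) proved that the minimum of the last sum over all factorizations of $\Phi$ is $Mn^{2/M}\|\Phi\|_*^{2-2/M}$. So $\hat\Phi$ is the projection of $Y$ on a nuclear norm ball. That is, $s_i=(y_i-\tau)_+$ for some $\tau\ge0$ depending on $Y$.

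Fix $\delta>0$. On the event $\tau\le2-\delta$, we have $\|\hat\Phi\|_F^2\ge\sum_i(y_i-2+\delta)_+^2\to\infty$. If the worst-case loss is finite, this event has vanishing probability. The computation in (a) then applies with $\rho=1$. ∎

### C.2 Proof of Theorem 5

Fix $\gamma>2$ and $\epsilon>0$, and let $h(y)=\sqrt{(y^2-\gamma^2)_+}$. The estimator $F(Y)=\sum_ih(y_i)u_iv_i^\top$ is continuous in $Y$. By Eq. (14), its worst-case loss is at most $2+(\gamma^2-4)$. We construct a noise that imitates $F$.

**Step 1: a scalar penalty.** We claim that there are an even $M\ge4$ and positive numbers $\alpha_\ell,\beta_\ell$ such that
$$\phi(s)=\min_{\ell\le L}\big(\alpha_\ell s^{2/M}+\beta_\ell s\big)$$
has the following property. For all $y\ge0$, every minimizer of $(y-s)^2+\phi(s)$ over $s\geq0$ is within $\epsilon$ of $h(y)$, and equals zero if $y\le\gamma$.

Let $f(s)=2\int_0^s(\sqrt{t^2+\gamma^2}-t)\,dt$. This function is concave and increasing, with $f(s)\le2\gamma s$ and $f(s)/s\to0$ at infinity. The unique minimizer of $(y-s)^2+f(s)$ is $h(y)$.

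For $\tau\in(0,1)$, take finitely many tangent lines $\alpha'_\ell+\beta_\ell s$ of $f$ whose minimum is within $\tau$ of $f$ on $[0,1/\tau]$. Set $\alpha_\ell=\alpha'_\ell+\tau$. For $s\le(\tau/2\gamma)^2$, we have $\alpha_\ell s^{2/M}\ge\tau\sqrt s\ge f(s)$. For larger $s$, we have $\alpha_\ell s^{2/M}\ge\alpha'_\ell$ once $M$ is large. So, for large $M$, we have $\phi\ge f$ everywhere and $\phi\le f+3\tau$ on $[0,1/\tau]$.

Since $\phi\ge f$ and $\phi(0)=0$, the minimizer is zero for $y\le\gamma$. All minimizers lie in $[0,y]$, so as $\tau\to0$ they converge to $h$ uniformly on any bounded interval $[0,y_0]$. For $y\ge y_0$, optimality and the concavity of $\phi$ give
$$(y-s)^2\le\phi(y)-\phi(s)\le(y-s)\,\phi(y_0)/y_0.$$
Both $y-s$ and $y-h(y)$ are thus uniformly small on $[y_0,\infty)$ if we take $y_0$ large and then $\tau$ small. This proves the claim.

**Step 2: a penalty on the weights.** Split each hidden layer into $L$ groups of $n$ neurons. A superscript $(\ell)$ denotes the submatrix whose hidden indices lie in group $\ell$, and $w^{\rm off}$ collects the weights that join different groups. Define
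$$P(w)=\sum_\ell\Big[\frac{\alpha_\ell}M\sum_k\|W_k^{(\ell)}\|_F^2+\frac{\beta_\ell}2\Big(\|(W_{M/2}\cdots W_1)^{(\ell)}\|_F^2+\|(W_M\cdots W_{M/2+1})^{(\ell)}\|_F^2\Big)\Big].$$
If $w^{\rm off}=0$, then $\Phi=\sum_\ell\Phi_\ell$ with $\Phi_\ell=W_M^{(\ell)}\cdots W_1^{(\ell)}$, and
$$P(w)\ge\sum_{\ell,i}\big(\alpha_\ell s_i(\Phi_\ell)^{2/M}+\beta_\ell s_i(\Phi_\ell)\big)\ge\sum_{\ell,i}\phi(s_i(\Phi_\ell))\ge\sum_i\phi(s_i(\Phi)).$$
The first inequality is the standard bound $\sum_is_i(B_p\cdots B_1)^{2/p}\le\frac1p\sum_k\|B_k\|_F^2$, for $p=M$ and $p=2$. The last is the theorem of Rotfel'd (1969): $\sum_i\phi(s_i(\cdot))$ is subadditive if $\phi$ is concave and nondecreasing with $\phi(0)=0$.

For any $\Phi$, equality is obtained by sending each singular value $s$ through its best group, with weight $s^{1/M}$ in every layer. Now minimize $\|Y-\Phi(w)\|_F^2+P(w)$ under the constraint $w^{\rm off}=0$. By von Neumann's trace inequality and its equality case, every minimizer has the form (3), where $s_i$ minimizes $(y_i-s)^2+\phi(s)$. By Step 1, it satisfies
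$$\|\Phi(w)-F(Y)\|_F\le\epsilon\ \text{ if }y_2\le\gamma,\qquad w=0\ \text{ if }y_1\le\gamma. \tag{15}$$

**Step 3: a noise that induces this penalty.** Fix $0\le k_0<k_1\le M$ with $p=M-(k_1-k_0)\ge1$. Fix also a neuron $i_k$ in each layer $k=0,\dots,M$, and let $e_{i_k}$ be its coordinate vector. With independent random signs, set $E_k=\pm t\,e_{i_k}e_{i_{k-1}}^\top$ for the $p$ layers outside $(k_0,k_1]$, and $E_k=0$ inside.

Products of distinct sets of signs are orthogonal. So this noise adds to $\|Y-\Phi(w)\|_F^2$ a polynomial in $t^2$ with nonnegative coefficients. The coefficient of $t^{2p}$ is the square of the $(i_{k_1},i_{k_0})$ entry of $W_{k_1}\cdots W_{k_0+1}$. If $k_0=0$ it is instead the squared norm of row $i_{k_1}$, and if $k_1=M$ that of column $i_{k_0}$.

For each integer $j\ge1$, the function $P(w)+j\|w^{\rm off}\|^2$ is a finite positive combination of such terms. For a term with coefficient $a$, use the corresponding noise with probability $at^{-2p}$. Do this on disjoint events, and apply no noise otherwise. For large $t$, we obtain a centered and finitely supported law whose objective is
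$$R_j(w)=\|Y-\Phi(w)\|_F^2+P(w)+j\|w^{\rm off}\|^2+r_j(w),$$
where $r_j\ge0$ everywhere and $r_j\le1/j$ on the ball of radius $j$. Also $R_j(0)=\|Y\|_F^2$, because at least one layer is always unperturbed.

**Step 4: passing to the limit.** Fix $n$. We claim that for $j$ large enough, and for all $Y$ with $y_1\le n$ and $y_2\le\gamma$, every minimizer of $R_j$ satisfies Eq. (15) with $2\epsilon$ in place of $\epsilon$.

We have $P(w)+j\|w^{\rm off}\|^2\ge\mu\|w\|^2$ for some $\mu>0$ independent of $j$. So minimizers exist and are uniformly bounded. If the claim failed, we could extract counterexamples with $j\to\infty$, $Y_j\to Y$ and $w_j\to w$. Then $w^{\rm off}=0$, and $w$ solves the problem of Step 2.

By Eq. (15) and the continuity of $F$, eventually $\|\Phi(w_j)-F(Y_j)\|_F\le2\epsilon$. The counterexamples must therefore have $\|Y_j\|_{\rm op}\le\gamma$ and $w_j\ne0$. Then $w_j\to0$ by Eq. (15), and eventually
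$$R_j(w_j)-R_j(0)\ge\mu\|w_j\|^2-2\|Y_j\|_F\|w_j\|^M>0.$$
This contradicts the optimality of $w_j$ and proves the claim.

Choose such a $j$ for each $n$. The resulting scheme is conservative, has depth $M$, and has worst-case loss at most $(\sqrt{\gamma^2-2}+2\epsilon)^2$. This is at most $2+\delta$ when $\gamma$ is close to $2$ and $\epsilon$ is small. ∎
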